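# A characterization of the link functions compatible with intergenerational transition probabilities

Claude

*Autonomous unpublished manuscript*

Transition probabilities conditional on a covariate are commonly fitted by a probit or logit, one band of parental ranks at a time. We ask when such a specification can be correct for every band. Coefficients may differ freely across bands, and the covariate, which must range over an interval, may be correlated with parental rank. If four adjacent origin classes have strictly ordered transition probabilities, then probits with polynomial indices can hold for all their contiguous unions only when the covariate has no effect. We then consider linear indices, smooth distributions under which both parental rank and the covariate matter, and all links that are analytic distribution functions with positive density. Such a link can hold for every band if and only if it is the logistic, a member of a one-parameter extreme value family, or the reflection of such a member. For two destination thresholds on which parental rank acts in the same direction, only the log-log and complementary log-log links survive. No such link holds for all thresholds, although the linear probability model can.

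KEYWORDS. Intergenerational mobility, transition probabilities, probit, link function, collapsibility.

JEL CLASSIFICATION. C25, C14, J62.

## 1. INTRODUCTION

Much of the evidence on intergenerational mobility takes the form of transition probabilities, which give the chance that a son passes some quantile when his father's income lies in a given band. To learn how this chance varies with a covariate such as a test score, it is common to select the families in the band and fit a binary response model. The band is a matter of convention. One study uses the bottom quartile, another the bottom half, and a third reports every quartile.

Bhattacharya and Mazumder (2011) used kernel methods instead. One of their reasons was that they knew of no joint error distribution that yields probit transition probabilities, and they noted that the bivariate normal fails to do so. Their remark suggests a question that does not appear to have been studied. For which links is there *any* joint distribution under which the specification is correct whichever band is chosen?

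It is not obvious that this requirement restricts the link. Each band has its own coefficients, and the distribution of parental rank given the covariate is an unrestricted function. We show that it nevertheless leaves very few links, and we find all of them among the analytic distribution functions with positive density.

Our first result rules out the probit, with no smoothness assumption. If four adjacent classes have strictly ordered transition probabilities and the covariate has an effect, then at least one of the ten probits for these classes and their contiguous unions is misspecified. Adding polynomial terms does not help.

Our main result is the classification. Suppose that the index is linear, the conditional distributions are smooth, and both parental rank and the covariate matter. For one destination threshold, the possible links are the logit and a one-parameter family containing the log-log, together with their reflections. Where both effects are nonzero, we also find all the distributions that generate these links. For two thresholds with parental effects of the same sign, the logit fails too, and only the log-log and complementary log-log remain. For all thresholds at once, nothing remains.

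Three qualifications apply. First, the results concern exact specification and do not bound the approximation error of a misspecified model. Second, they use bands with two free endpoints, as in the definition of Bhattacharya and Mazumder. A single band, or a finite family of nested bands, imposes only inequalities. Third, the covariate must vary over an interval, although that interval may be arbitrarily short.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendixes.

## 2. RELATED LITERATURE

Hertz (2005) used probits to study racial differences in transition probabilities. Chernozhukov, Fernández-Val, Meier, van Vuuren, and Vella (2025) model the conditional joint distribution of the two incomes and derive transition matrices from it. That approach is consistent across bands by construction, but it does not give the transition probabilities a single-index form.

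The closest statistical work is on collapsibility. Wermuth (1987) and Guo and Geng (1995) ask when a measure of association or a logistic coefficient is unchanged by pooling over a background variable. Lee (1982) showed that logit slopes survive the omission of a variable that is independent of the regressors given the response. This is case (a) of Proposition 3 below. Gail, Wieand, and Piantadosi (1984) characterized the regressions in which omitting a covariate independent of treatment causes no bias. Wang and Louis (2003) found mixing distributions for an independent random intercept that preserve a given link. These papers either hold a coefficient fixed or take the pooled variable to be independent of the regressor. We do neither, and we treat the link as unknown. Cumulative link models are invariant to merging *response* classes (McCullagh (1980)), whereas we merge the classes on which one conditions.

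Mathematically, the index of a band is a Cauchy mean of the indices at its endpoints. Losonczi (2003) and Losonczi, Páles, and Zakaria (2021) determined when two such means are equal, and Lovas, Páles, and Zakaria (2020) showed that the quasiarithmetic ones come from conics. We borrow from this literature the device of expanding a mean near the diagonal with the help of a second-order differential equation. Our problem is not an equality problem, since there is a different unknown mean for each value of the covariate and the slope of the index may vary with parental rank.

## 3. PARAMETERS OF INTEREST

### 3.1 Conditional transition probabilities

Let $U$ and $V$ be the income ranks of a father and his son, and let $X$ be a covariate. For an event $W$, define

$$\theta(x;s,t):=\operatorname{Prob}[W\mid s\le U\le t,\ X=x].\tag{1}$$

The choice $W=\{V>r\}$ gives the conditional transition probability. The choice $W=\{V-U>\tau\}$ gives the conditional upward mobility of Bhattacharya and Mazumder (2011). Our necessary conditions do not use the uniformity of ranks, so they also hold within a racial group.

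A numerical example shows why the probabilities in (1) are linked. Fix $x$ and take three adjacent classes with probabilities 0.2, 0.4, and 0.7. Suppose that pooling the first two gives 0.3 and pooling the last two gives 0.6. The class sizes must then be in the proportions $1:1:2$, so pooling all three must give 0.5. The six probabilities therefore satisfy an equation that does not involve the class sizes.

### 3.2 Link specifications

A *link* is a real-analytic distribution function $G$ on $\mathbb R$ with $G'>0$. The normal, logistic, extreme value, and Student distributions all qualify. We identify links that differ by an increasing affine change of argument. The *reflection* of $G$ is $1-G(-z)$.

Except in Proposition 1, $X$ is scalar and the following condition holds on open intervals $I\subset(0,1)$ and $J\subset\mathbb R$.

CONDITION A. For each $x\in J$, the conditional density $f(u,x)$ of $U$ given $X=x$ and the function $p(u,x):=\operatorname{Prob}[W\mid U=u,X=x]$ are infinitely differentiable in $u\in I$, with $f>0$ and $0<p<1$.

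Thus $\theta(x;s,t)=\int_s^t pf\,du\big/\int_s^t f\,du$. We say that $W$ has *$G$-form* if, for all $s<t$ in $I$, there are numbers $\alpha(s,t)$ and $\beta(s,t)$ such that

$$m(x;s,t):=G^{-1}(\theta(x;s,t))=\alpha(s,t)+\beta(s,t)x\qquad\text{for all }x\in J.\tag{2}$$

Letting the band shrink to a point shows that, for some smooth functions $a$ and $b$,

$$\eta(u,x):=G^{-1}(p(u,x))=a(u)+b(u)x.\tag{3}$$

We call $W$ *degenerate* if $p$ is a function of $u$ alone or of $x$ alone on $I\times J$. We call it *regular* if $\partial p/\partial u$ and $\partial p/\partial x$ vanish nowhere on $I\times J$. A nondegenerate event satisfying (3) is regular on some smaller rectangle, as shown in Appendix C.

Two kinds of link will appear:

$$\Lambda(z):=\frac1{1+e^{-z}},\qquad G_\lambda(z):=\frac{\lambda}{\exp(e^{-z})+\lambda-1}\quad(\lambda>0).$$

The link $G_1$ is the log-log, and its reflection is the complementary log-log. The link $G_\lambda$ multiplies the odds of $G_1$ by $\lambda$, as in Marshall and Olkin (1997). An event has $G$-form exactly when its complement has the reflected form, so results for reflections follow by taking complements.

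## 4. CHARACTERIZATION THEORY

### 4.1 The probit

Divide a band of parental ranks into four consecutive classes. For $0\le i<j\le4$, let $\theta_{ij}(x)$ be the probability of $W$ given that $X=x$ and that the father is in one of the classes $i+1,\dots,j$. Let $\Phi$ be the standard normal distribution function.

PROPOSITION 1. *Let $x$ range over an open subset of $\mathbb R^k$ on which each class has positive conditional probability. Suppose that $\theta_{ij}(x)=\Phi(P_{ij}(x))$ for ten polynomials $P_{ij}$. If the sequence $\theta_{01},\theta_{12},\theta_{23},\theta_{34}$ is strictly monotone at some point $x_0$, then every $P_{ij}$ is constant.*

Appendix A contains the proof. The equation behind the example in Section 3.1 is algebraic, while distinct probit curves satisfy no algebraic relations other than those implied by the symmetry of $\Phi$. Symmetry permits a solution with three classes (Section 5.1), but not with four.

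### 4.2 One destination threshold

PROPOSITION 2. *Let $G$ be a link. There is a distribution satisfying Condition A under which a nondegenerate event has $G$-form if and only if $G$ is $\Lambda$, some $G_\lambda$, or the reflection of some $G_\lambda$.*

Every link on this list has an exponential tail, so the normal, Student, and Cauchy links are excluded. The next result gives the distributions that generate the remaining links. Here $k(x)$ and $g(u)$ denote positive functions.

PROPOSITION 3. *Suppose that Condition A and (3) hold and that $W$ is regular.*

*(i) For $G=\Lambda$, the event $W$ has $G$-form if and only if one of the following holds on $I\times J$:*

$$\text{(a)}\quad b\text{ is constant and }f=k(x)\,g(u)\cosh(\eta/2);\qquad\text{(b)}\quad f=k(x)\,|\partial_u\eta|\cosh(\eta/2).$$

*(ii) For $G=G_\lambda$, the event $W$ has $G$-form if and only if $b$ is constant and, with $\varphi:=e^{-\eta}$,*

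$$f=k(x)\,|\partial_u\varphi|\,\{e^{\varphi/2}+(\lambda-1)e^{-\varphi/2}\}.\tag{4}$$

Both propositions are proved in Appendix C. Case (a) says that, on the rectangle, $U$ and $X$ are independent given whether $W$ occurs. In case (b) the slope may vary with parental rank, and the coefficients of a band are the averages of those at its two endpoints. In that case and in (ii), the function $p$ determines the distribution of parental rank given $X$, up to normalization.

### 4.3 Several destination thresholds

A transition matrix with three or more columns involves at least two events of the form $\{V>r\}$. These events share the same $f$, which narrows the list further.

PROPOSITION 4. *Let $W_1$ and $W_2$ satisfy Condition A, be regular, and have $G$-form on $I\times J$. Suppose that $p_1\not\equiv p_2$ and that $\partial_up_1$ and $\partial_up_2$ have the same sign. Then $G$ is the log-log or the complementary log-log link. In the log-log case there are constants $b,\delta_1,\delta_2$ and a function $c$ such that*

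$$p_j(u,x)=\exp\{-(c(u)+\delta_j)e^{-bx}\},\qquad f(u,x)=k(x)\,|c'(u)|\exp\{c(u)e^{-bx}/2\}.\tag{5}$$

*Conversely, any number of regular events satisfying (5) all have log-log form.*

The surviving model is very special. The ratio $p_1/p_2$ does not depend on $u$. Given $X$, the father's rank therefore affects whether the son leaves the bottom class, but not which of the other classes he reaches. This structure cannot persist as the bottom class shrinks.

PROPOSITION 5. *Suppose that Condition A holds for every event $\{V>r\}$, $0<r<1$. Suppose also that $p_r(u,x):=\operatorname{Prob}[V>r\mid U=u,X=x]$ is smooth in $(r,u)$ and decreases strictly from 1 to 0 in $r$. If all these events have $G$-form for some link $G$, then all of them are degenerate.*

Appendix D contains both proofs.

## 5. EXAMPLES

### 5.1 Three probit classes

For $x>0$, let three classes have probabilities $\Phi(-x)$, $1/2$, and $\Phi(x)$. Give them sizes $\pi_1=\pi_3$ and $\pi_2$ with

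$$\frac{\pi_1}{\pi_1+\pi_2}=\frac{\Phi(x/2)-1/2}{\Phi(x)-1/2}.$$

The three pooled probabilities are then $\Phi(-x/2)$, $\Phi(x/2)$, and $1/2$. The number four in Proposition 1 therefore cannot be reduced.

### 5.2 Logit and log-log models

Let $X$ be uniform on $(0,1)$ and let father's income $y$ take values in $(0,1)$. The formulas of Proposition 3 keep their form under a smooth monotone change of $u$, so we may write them in terms of $y$.

Take $\eta=y(1+x)$ and a conditional density of $y$ proportional to $\cosh(\eta/2)$. For fathers with incomes in $[y_1,y_2]$, the probability of $W$ is then exactly $\Lambda((1+x)(y_1+y_2)/2)$. Taking $\eta=y+x$ in (4) gives an example for each $G_\lambda$. In either case $W$ becomes a transition event if $V$ is drawn uniformly from $(r,1)$ on $W$ and from $(0,r)$ otherwise, where $r=1-\operatorname{Prob}[W]$.

The log-log link can accommodate any finite set of thresholds $0<r_1<\dots<r_n<1$. In (5), take $b=1$ and $c=\varepsilon(1-y)$, with $\varepsilon>0$ and $e^{-\varepsilon}>1-r_1$. As $\delta_j$ increases from 0, the mean of $p_j$ falls continuously from above $1-r_1$ to 0. We can thus choose $\delta_1<\dots<\delta_n$ to make these means equal to $1-r_j$, and then draw $V$ uniformly within each destination class.

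### 5.3 The linear probability model

Proposition 5 depends on our definition of a link. Let $X$ be uniform on $(-1,1)$, let $U$ have conditional distribution function $F(u\mid x)=u+xu(1-u)/2$, and set

$$p_r(u,x)=1-r+r(1-r)\left\{\frac x4+\frac{F(u\mid x)-1/2}{2}\right\}.$$

The term in braces has mean zero and absolute value below $1/2$. This defines a joint distribution with uniform ranks in which every event $\{V>r\}$ is regular. The transition probability for the band $[s,t]$ is obtained by replacing $F(u\mid x)$ with $\{F(s\mid x)+F(t\mid x)\}/2$, which is affine in $x$. The linear probability model is thus exactly right for all bands and all thresholds, even though $U$ and $X$ are dependent.

## 6. CONCLUDING THOUGHTS

The difficulty that Bhattacharya and Mazumder (2011) saw in the probit does not come from a poor choice of error distribution. Under the conditions above, no distribution in which both parental rank and the covariate matter makes the probit correct for every band. No other link is correct for every band and threshold either. A collection of such fits should be read as a set of separate approximations. When a mutually consistent set of estimates is needed, one can estimate the transition probabilities nonparametrically or derive them from a model of the joint distribution.

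We have not classified nonanalytic links or specifications confined to a bounded index range, of which Section 5.3 is an example. It would also be useful to know how closely a collection of probits can approximate a consistent system when the covariate has a large effect.

# APPENDIXES WITH PROOFS

## APPENDIX A

### Algebraic independence of probit curves

We use two classical results.

- (Ostrowski (1946), Kolchin (1968).) Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. If meromorphic functions with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb F$.
- (Liouville; see Rosenlicht (1972).) If $H$ is a nonconstant polynomial, $R$ is rational, and $Re^H$ has an elementary antiderivative, then $R=S'+H'S$ for some rational function $S$.

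LEMMA 1. *Let $P_1,\dots,P_n$ be nonconstant polynomials in one variable with $P_i\ne\pm P_j$ for $i\ne j$. Then $\Phi(P_1),\dots,\Phi(P_n)$ are algebraically independent over $\mathbb C$.*

PROOF. Put $H_i:=-P_i^2/2$. The differences $H_i-H_j=-(P_i-P_j)(P_i+P_j)/2$ are nonconstant. Let $\mathbb F:=\mathbb C(x,e^{H_1},\dots,e^{H_n})$. If the lemma fails, the first result shows that some nontrivial combination $\sum c_iP_i'e^{H_i}$ is the derivative of an element of $\mathbb F$.

Let $E_1,\dots,E_l$ be a basis of the additive group generated by the polynomials $H_i-H_i(0)$. Exponentials of polynomials with nonconstant differences are linearly independent over $\mathbb C(x)$, so the $e^{E_j}$ are algebraically independent over $\mathbb C(x)$. Multiplying them by nonzero constants therefore defines automorphisms of $\mathbb F$, and these commute with differentiation. The $e^{H_i}$ are eigenvectors of this group of automorphisms with distinct characters. Hence each term $c_iP_i'e^{H_i}$ is itself the derivative of an element of $\mathbb F$.

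By the second result, $S'-P_iP_i'S=P_i'$ for some $i$ and some rational $S$. A pole of $S$ would give $S'$ a pole of higher order than the other terms, so $S$ is a nonzero polynomial. But then $P_iP_i'S$ has higher degree than the other terms, a contradiction. □

### Proof of Proposition 1

Suppose that some $P_{ij}$ is nonconstant. Restricting to a line through $x_0$, we may take $x$ to be scalar and confined to an interval around $x_0$ on which the strict ordering holds. Let $\pi_1(x),\dots,\pi_4(x)$ be the class probabilities, and consider the five points

$$\Big(\sum_{l\le i}\pi_l,\ \sum_{l\le i}\pi_l\,(\theta_{l-1,l}-\tfrac12)\Big),\qquad i=0,\dots,4.$$

The chord joining points $i$ and $j$ has slope $\theta_{ij}-1/2$. The points lie on a strictly convex or strictly concave graph, so chords with a common endpoint have different slopes.

Any four of the points form a quadrangle, whose six chords fall into three pairs of opposite chords. Chords from different pairs share an endpoint. At most one pair is parallel, namely $(il,jk)$ when $i<j<k<l$.

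If the three pairs have slopes $(y,y')$, $(z,z')$, and $(v,v')$, then

$$\Delta:=\det\begin{pmatrix}1&y+y'&yy'\\1&z+z'&zz'\\1&v+v'&vv'\end{pmatrix}=0.\tag{6}$$

This is Desargues's involution theorem. To see it, note that the three pairs of lines are conics through the four points. Their equations lie in a two-dimensional space, so their quadratic parts are linearly dependent. Row operations also give

$$\Delta=\pm(y'-z')(z-v)(z-v')\qquad\text{when }y=z.\tag{7}$$

Since $\Phi-1/2$ is odd, Lemma 1 shows that each slope is either a constant or plus or minus one of a set of algebraically independent functions. The equations (6) thus hold identically when these functions are treated as free variables. Keep one variable $T$ free and fix the others at their values at $x_0$. Call a chord *moving* if its slope is $\pm T$ and *fixed* otherwise. Chords with a common endpoint still have different slopes, and each quadrangle still has at most one parallel pair.

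CLAIM. *In any quadrangle, the chord opposite a moving chord has the negative of its slope.*

Replacing $T$ by $-T$ if necessary, let the pair be $(T,y')$, and suppose that $y'\ne-T$. A moving chord in another pair must have slope $-T$, so at most one other pair contains a moving chord. Let $(z,z')$ be a pair of fixed chords and let $(v,v')$ be the remaining pair.

Set $T=z$ and apply (7). The factor $y'-z'$ is nonzero. Indeed, either $y'$ is fixed, or $y'=T$, in which case the first pair is parallel and so $z\neq z'$. Hence $v$ or $v'$ equals $z$ when $T=z$. A fixed chord cannot do so. One of them, say $v$, is therefore $-T$, and $z=0$. Setting $T=z'$ gives $z'=0$ in the same way.

The pair $(z,z')$ is thus the parallel one, which forces $y'$ and $v'$ to be fixed. Now

$$\pm\Delta=(y'-v')T^2-2y'v'T,$$

which does not vanish identically because $y'\ne v'$. This proves the claim.

Finally, take a chord with slope $T$. Each of the three chords joining the other three points is opposite to it in some quadrangle, so all three have slope $-T$. They share endpoints, which is a contradiction. □

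## APPENDIX B

### Expansion for narrow bands

Primes on $\eta$, $\ell$, $a$, and $b$ denote derivatives in $u$. For a link $G$, put

$$\psi_0:=(G')^{-1/2},\qquad\psi_1:=G\psi_0,\qquad Q:=\psi_0''/\psi_0.$$

The function $Q$ is analytic on $\mathbb R$ and equals $-1/2$ times the Schwarzian derivative of $G$. Both $\psi_0$ and $\psi_1$ solve

$$\psi''=Q\psi.\tag{8}$$

Thus $G$ is a fractional linear function of the ratio of any two independent solutions of (8). Since $\psi_0>0$, Sturm comparison shows that $Q$ cannot stay below a negative constant on a half-line. Also $Q\not\equiv0$, since otherwise $\psi_0$ would be constant and $G$ affine.

Define

$$K(z,m):=\frac{G(z)-G(m)}{\sqrt{G'(z)G'(m)}}.$$

This function is analytic and has the sign of $z-m$. In $z$, it solves (8) with value 0 and derivative 1 at $z=m$. Therefore

$$K(m+\zeta,m)=\zeta+\tfrac16Q(m)\zeta^3+\tfrac1{12}Q'(m)\zeta^4+O(\zeta^5).\tag{9}$$

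With the weight $w:=f\sqrt{G'(\eta)}$, the index $m=m(x;s,t)$ is the unique root of

$$\int_s^tw(u,x)\,K(\eta(u,x),m)\,du=0.\tag{10}$$

For a regular event, write

$$\ell:=\log w,\qquad L:=\eta',\qquad B:=L\ell'-\eta''=L\,\partial_u\log(w/|L|).$$

LEMMA 2. *Let $W$ be regular and have $G$-form. Then $m(x;u-h,u+h)=\eta+m_2h^2+m_4h^4+O(h^5)$, where*

$$m_2=\tfrac16\eta''+\tfrac13L\ell',\qquad180(m_4-R)=3L^4Q'(\eta)-4L^2B\,Q(\eta).\tag{11}$$

*Here $R$ is a linear combination of the first four $u$-derivatives of $\eta$, with coefficients that are polynomials in $\ell',\ell'',\ell'''$. The functions $m_2$, $m_4$, $L\ell'$, and $B$ are affine in $x$.*

PROOF. Let $E$ denote the $w$-weighted average over the band, and let $\delta$ be the displacement from its center. Taylor expansion gives

$$E\delta=\tfrac13\ell'h^2+O(h^4),\quad E\delta^2=\tfrac13h^2+O(h^4),\quad E\delta^3=\tfrac15\ell'h^4+O(h^6),\quad E\delta^4=\tfrac15h^4+O(h^6).$$

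It also gives $\bar\eta:=E\eta=\eta(u,x)+m_2h^2+Rh^4+O(h^5)$, with $m_2$ and $R$ as stated. On the band, $\eta-\bar\eta=L\delta+\eta''\delta^2/2-m_2h^2+O(h^3)$. Up to $O(h^5)$, we therefore have

$$E(\eta-\bar\eta)^3=\{\tfrac15L^3\ell'+3L^2(\tfrac1{10}\eta''-\tfrac13m_2)\}h^4=-\tfrac2{15}L^2Bh^4,\qquad E(\eta-\bar\eta)^4=\tfrac15L^4h^4.$$

Inserting (9) in (10) first shows that $m-\bar\eta=O(h^3)$, and then that

$$m=\bar\eta+\tfrac16Q(m)E(\eta-\bar\eta)^3+\tfrac1{12}Q'(m)E(\eta-\bar\eta)^4+O(h^5).$$

Since $m=\eta(u,x)+O(h)$, this proves (11). By (2) and (3), $m_2$ and $m_4$ are pointwise limits of affine functions of $x$, so they are affine. Hence so are $L\ell'$ and $B$. □

### A rigidity lemma

LEMMA 3. *Let $\rho_1\ne\rho_2$. For $i=1,2$, let $Z_i$ be a nonzero solution of*

$$Z''(v)=(\rho_i+\gamma v^{-2})Z(v),\qquad Z(1)=0.\tag{12}$$

*If there are arbitrarily short intervals containing 1 over which both $Z_1$ and $Z_2$ integrate to zero, then $\gamma=0$.*

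PROOF. Drop the index $i$, normalize $Z'(1)=1$, and write $Z(1+\zeta)=\zeta+\sum_{j\ge3}z_j\zeta^j$. Equation (12) gives

$$z_3=\frac{\rho+\gamma}6,\qquad z_4=-\frac\gamma6,\qquad z_6=-\frac{\gamma(\rho+\gamma)}{60}-\frac{2\gamma}{15}.$$

Write the interval as $-h-\varepsilon\le\zeta\le h-\varepsilon$, with $|\varepsilon|\le h$. Integrating term by term shows first that $\varepsilon=O(h^4)$, and then that

$$\varepsilon(1+z_3h^2)=\tfrac15z_4h^4+\tfrac17z_6h^6+O(h^8).$$

Hence

$$\varepsilon=-\frac{\gamma}{30}h^4+\frac{\gamma(\rho+\gamma-6)}{315}h^6+O(h^8).$$

The same $\varepsilon$ and $h$ serve for both values of $\rho$. Subtracting the two expansions and letting $h\to0$ gives $\gamma(\rho_1-\rho_2)=0$. □

## APPENDIX C

### Proof of Propositions 2 and 3

*Sufficiency.* Write $\eta_s:=\eta(s,x)$ and $\varphi_s:=e^{-\eta_s}$. In case (a), the odds for the band $[s,t]$ are $e^{bx}\int_s^t ge^{a/2}du\big/\int_s^t ge^{-a/2}du$. In case (b), they are

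$$\frac{e^{\eta_t/2}-e^{\eta_s/2}}{e^{-\eta_s/2}-e^{-\eta_t/2}}=e^{(\eta_s+\eta_t)/2}.$$

Under (4), we have $pf=\lambda k\,|\partial_u\varphi|\,e^{-\varphi/2}$, and integration gives $\theta=\lambda/\{e^{(\varphi_s+\varphi_t)/2}+\lambda-1\}$. Thus $m=bx-\log\{(e^{-a(s)}+e^{-a(t)})/2\}$. In each case the index is affine in $x$. Section 5.2 shows that these cases occur.

*Necessity.* Let $W$ be nondegenerate and have $G$-form. Then $b\not\equiv0$ and $(a,b)$ is not constant. Suppose that $(a',b')$ vanished wherever $b\ne0$. Each component of $\{b\ne0\}$ would then be closed in $I$, and so $(a,b)$ would be constant on $I$. There is therefore a point with $b\neq0$ and $(a',b')\ne0$, and $W$ is regular on some rectangle. From now on, we assume that it is regular on $I\times J$.

If $Q$ is constant, it is positive by the remarks after (8). Then $G$ is a fractional linear function of $e^{2\sqrt Qz}$ that increases from 0 to 1, so $G$ is logistic.

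**Step 1.** *If $b'\ne0$ on an interval $I_0$, then $G$ is logistic and $w=k(x)|L|$ on $I_0\times J$.*

Fix $u\in I_0$, and let $x^*$ be the zero of $L=a'+b'x$. By Lemma 2, $\ell'$ is an affine function of $x$ divided by $L$. So $\ell'$, $\ell''$, and $\ell'''$ are rational in $x$, bounded at infinity, and without poles except possibly at $x^*$. It follows that $m_4-R$ is rational, is $O(|x|)$ at infinity, and has no pole except possibly at $x^*$.

The right side of the second equation in (11) is analytic on the whole real line and has at least a double zero at $x^*$. The equation extends from $J$ to all $x\neq x^*$ by analyticity. Thus $m_4-R$ is a polynomial of degree at most one with a double zero, and so it vanishes.

Put $z=\eta(u,x)$ and $z^*=\eta(u,x^*)$. We have shown that

$$3L^2Q'(z)=4BQ(z)\quad\text{for all real }z,\qquad\text{where }L=(b'/b)(z-z^*).$$

Let $d$ be the order of vanishing of $Q$ at $z^*$. The left side vanishes to order at least $d+1$, so $B$ vanishes at $x^*$ and is a constant multiple of $L$. Comparing lowest-order terms gives $B/L=\tfrac34d\,b'/b$. Hence $(z-z^*)Q'=dQ$, and

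$$Q(z)=q(z-z^*)^d,\quad q\neq0,\qquad w=k(x)\,|L|\,|b|^{3d/4}\quad\text{on }I_0\times J.$$

It remains to show that $d=0$. Suppose that $d\ge1$. Then $z^*$ is the only zero of $Q$, so it does not depend on $u$, and we translate the argument of $G$ to make it 0. Since $\eta$ and $L$ now vanish at the same $x$, we have $a'b=ab'$. So $\eta=b(u)\xi$, where $\xi=x-x^*$ and $x^*$ does not depend on $u$. For a band in $I_0$, equation (10) becomes

$$\int_s^t|b'|\,|b|^{3d/4}K(b(u)\xi,m)\,du=0,$$

with $m$ affine in $\xi$. By analyticity, this holds for all real $\xi$. At $\xi=0$ it gives $m=0$, so $m=\beta\xi$, and $\beta$ must lie between $b(s)$ and $b(t)$. Substituting $y=b(u)/\beta$ yields

$$\int y^{3d/4}K(my,m)\,dy=0\qquad\text{for all real }m.$$

The range of integration contains 1, does not depend on $m$, and shrinks to 1 with the band.

Now put $n=1+d/2$, $v=y^n$, and $Z(v)=y^{d/4}K(my,m)$. The last equation says that $\int Z\,dv=0$. By (8), $Z$ solves (12) with

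$$\rho=\frac{q\,m^{d+2}}{n^2},\qquad\gamma=\frac{1-n^2}{4n^2}\ne0.$$

Taking $m=1$ and $m=2$ contradicts Lemma 3. Hence $d=0$.

**Step 2.** *If $b$ is constant, then $w=k(x)g(u)$. Either $G$ is logistic, or it is some $G_\lambda$ or its reflection. If $G=G_\lambda$, then (4) holds.*

Rescale $x$ so that $b=1$. Now $L=a'\neq0$ does not depend on $x$. So $\ell'$ is affine in $x$, and $w=k(x)g(u)e^{xg_1(u)}$ for some function $g_1$. After $k(x)$ is canceled, equation (10) is analytic in $x$ and so holds for all real $x$. Since $K(z,m)$ has the sign of $z-m$, the number $\alpha+(\beta-1)x$ lies between $a(s)$ and $a(t)$ for all real $x$. Therefore $\beta(s,t)=1$ for every band.

It follows that $m_2$ and $m_4$ do not depend on $x$. By (11), neither does $\ell'$, and hence neither do $B$ and $R$. In particular, $w=k(x)g(u)$. Differentiating the second equation of (11) in $x$ gives

$$3a'(u)^2Q''(z)=4B(u)Q'(z),$$

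which holds for all real $z$ by analyticity.

Suppose that $Q$ is not constant. Then $B=\tfrac32\kappa(a')^2$ for a constant $\kappa$, and $Q''=2\kappa Q'$. A nonconstant affine $Q$ tends to $-\infty$ in one direction, which is impossible, so $\kappa\ne0$. Thus

$$Q(z)=c_1+c_2e^{2\kappa z},\quad c_2\neq0,\qquad w=k(x)\,|a'|\,e^{3\kappa a/2}.\tag{13}$$

With $\zeta=a(u)-\alpha(s,t)$, equation (10) becomes

$$\int e^{3\kappa\zeta/2}K(m+\zeta,m)\,d\zeta=0\qquad\text{for all real }m.$$

The range of integration contains 0, does not depend on $m$, and shrinks with the band. Put $v=e^{\kappa\zeta}$ and $Z(v)=v^{1/2}K(m+\zeta,m)$. Again $\int Z\,dv=0$, and $Z$ solves (12) with

$$\rho=\frac{c_2e^{2\kappa m}}{\kappa^2},\qquad\gamma=\frac{c_1}{\kappa^2}-\frac14.$$

Lemma 3 gives $c_1=\kappa^2/4$.

The substitution $v=e^{\kappa z}$, $Z=v^{1/2}\psi$ now turns (8) into $Z''=(c_2/\kappa^2)Z$ on $(0,\infty)$. This equation has a positive solution, so $c_2>0$. Hence $G$ is a fractional linear function of $\exp(-c\,e^{\kappa z})$ for some $c>0$. Both functions map $\mathbb R$ onto $(0,1)$, and the increasing fractional linear maps of $(0,1)$ onto itself are those that multiply the odds by a constant. So $G$ is some $G_\lambda$ if $\kappa<0$, and the reflection of one if $\kappa>0$.

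For $G=G_\lambda$, we have $Q=(1+e^{-2z})/4$, so $\kappa=-1$. Also $G_\lambda'(\eta)=\lambda\varphi e^{\varphi}/(e^\varphi+\lambda-1)^2$. Substituting (13) into $f=w/\sqrt{G_\lambda'(\eta)}$ gives (4).

Steps 1 and 2 prove Proposition 2 and Proposition 3(ii). For $G=\Lambda$, we have $f=2w\cosh(\eta/2)$, so Step 2 also gives case (a) when $b$ is constant. The next step completes the proof.

**Step 3.** *If $G=\Lambda$ and $b$ is not constant, then $w=k(x)|L|$ on all of $I\times J$.*

Passing to the complement of $W$ if necessary, assume that $L>0$. Take $I_0$ as in Step 1, and divide $w$ by $k(x)$, so that $w=L$ on $I_0$. Let $N$ and $D$ be the antiderivatives in $u$ of $\tfrac12we^{\eta/2}$ and $-\tfrac12we^{-\eta/2}$ that equal $e^{\eta/2}$ and $e^{-\eta/2}$ on $I_0$. Clearly $ND=1$ on $I_0$.

Fix $s\in I\setminus I_0$, and evaluate $N$ and $D$ at $s$. For $t\in I_0$, let $\eta=\eta(t,x)$, and let $m$ be the index of the band between $s$ and $t$. The odds for this band are $e^m$, so

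$$e^{\eta/2}-N=e^m(D-e^{-\eta/2}).\tag{14}$$

Differentiating in $t$ gives

$$\tfrac12\partial_t\eta\,(e^{\eta/2}-e^{m-\eta/2})=\partial_tm\,(e^{\eta/2}-N).$$

The left side is nonzero because $\eta$ is strictly monotone in $u$. So $\nu:=\partial_t\eta/(2\partial_tm)$ is a well-defined rational function of $x$, and

$$N=(1-\nu)e^{\eta/2}+\nu e^{m-\eta/2},\qquad D=(1-\nu)e^{-\eta/2}+\nu e^{\eta/2-m}.\tag{15}$$

The functions $e^{cx}$ with distinct $c$ are linearly independent over the rational functions. By (15), $N$ and $D$ each involve at most two exponents $c$, and $N$ and $D$ do not depend on $t$. Since $b$ is injective on $I_0$, we can choose $t$ so that $b(t)/2$ is not an exponent of $N$ and $-b(t)/2$ is not an exponent of $D$.

If $\nu\not\equiv1$ for this $t$, the two terms in each expression in (15) must cancel. Then $N=D=0$, which contradicts (14). Hence $\nu\equiv1$, and $ND=1$.

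We now have $ND=1$ on $I\times J$, and $N>0$ by continuity in $u$. Differentiating in $u$ gives $De^{\eta/2}=Ne^{-\eta/2}$. So $N=e^{\eta/2}$ throughout, and $w=L$. □

## APPENDIX D

### Proof of Proposition 4

By Proposition 2, and taking complements if necessary, $G$ is $\Lambda$ or some $G_\lambda$. Suppose first that $G\ne G_1$. By Proposition 3,

$$f(u,x)=k_j(x)\,g_j(u,x)\,\Psi(\eta_j(u,x)),\qquad j=1,2,$$

where $g_j$ is positive on $J$ and affine in $x$. Here $\Psi(z)=\cosh(z/2)$ for the logit, and $\Psi(z)=\exp(e^{-z}/2)+(\lambda-1)\exp(-e^{-z}/2)$ for $G_\lambda$. In both cases $\Psi$ is entire, and its zero set $\mathcal Z$ is countably infinite and contains no real number.

Fix $u_0\in I$, and write $\Psi_j(u,x):=\Psi(\eta_j(u,x))$. Eliminating $k_1$ and $k_2$ gives

$$g_1(u,x)\,g_2(u_0,x)\,\Psi_1(u,x)\,\Psi_2(u_0,x)=g_2(u,x)\,g_1(u_0,x)\,\Psi_2(u,x)\,\Psi_1(u_0,x).$$

This identity extends to all complex $x$. The factors $g_j$ have only real zeros, while the factors $\Psi_j$ have only nonreal zeros.

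For nonreal $x$, the derivative $a_j'(u)+b_j'(u)x$ never vanishes, so $\eta_j(\cdot,x)$ takes any given value at only countably many $u$. Hence, for all but countably many $u$, neither $\Psi_j(u,\cdot)$ shares a zero with $\Psi_1(u_0,\cdot)\Psi_2(u_0,\cdot)$. For such $u$, the identity shows that $\Psi_1(u,\cdot)$ and $\Psi_2(u,\cdot)$ have the same zeros. The real affine map taking $\eta_1(u,\cdot)$ to $\eta_2(u,\cdot)$ therefore carries $\mathcal Z$ onto itself.

For the logit, $\mathcal Z=i\pi(2\mathbb Z+1)$, so this map is $z\mapsto\pm z$. For $G_\lambda$, the real parts of the points of $\mathcal Z$ are the numbers $-\log|\log(1-\lambda)+2\pi in|$, $n\in\mathbb Z$, with any fixed complex logarithm of $1-\lambda$. They form a decreasing sequence that tends to $-\infty$. An affine map that permutes them is increasing and fixes the two largest, so it is the identity.

By continuity, either $\eta_2\equiv\eta_1$, or $G=\Lambda$ and $\eta_2\equiv-\eta_1$. The first contradicts $p_1\not\equiv p_2$, and the second contradicts the sign assumption. Hence $G=G_1$.

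Write $c_j:=e^{-a_j}$. By (4), the slopes $b_j$ are constant and

$$\partial_u\log f=\frac{c_j''}{c_j'}+\frac12c_j'\,e^{-b_jx},\qquad j=1,2.$$

Since $b_j\ne0$ and $c_j'\ne0$, it follows that $b_1=b_2$ and $c_1'=c_2'$. This is (5). The converse follows from Proposition 3(ii), because the factor $\exp(\delta_je^{-bx}/2)$ can be absorbed into $k(x)$. □

### Proof of Proposition 5

Suppose that $\{V>r_0\}$ is nondegenerate. Choose a compact rectangle $C\subset I\times J$, with nonempty interior, on which it is regular. The coefficients $a_r(u)$ and $b_r(u)$ in (3) are smooth in $(r,u)$. So if an event $\{V>r\}$ is regular on $C$, then so are those with nearby thresholds, and $\partial_up_r$ has the same sign for all of them.

By Proposition 4, $G$ is the log-log link or its reflection. Suppose that it is the log-log. Let $\mathcal R$ be the set of $r\in(0,1)$ for which

$$b_r=b_{r_0}\quad\text{and}\quad\partial_u\log p_r=\partial_u\log p_{r_0}\qquad\text{on }C.$$

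This set contains $r_0$ and is closed in $(0,1)$ by continuity. Each of its elements gives an event that is regular on $C$, so (5) shows that it is also open. Hence $\mathcal R=(0,1)$.

For points $(u,x)$ and $(u',x)$ of $C$ with $u\ne u'$, the ratio $p_r(u,x)/p_r(u',x)$ is therefore independent of $r$, and it differs from 1. This is impossible, since $p_r\to1$ as $r\to0$. For the complementary log-log link, apply the same argument to the events $\{V\le r\}$ and let $r\to1$. □

## REFERENCES

Bhattacharya, D. and B. Mazumder (2011), "A nonparametric analysis of black–white differences in intergenerational income mobility in the United States." *Quantitative Economics*, 2, 335–379.

Chernozhukov, V., I. Fernández-Val, J. Meier, A. van Vuuren, and F. Vella (2025), "Bivariate distribution regression; theory, estimation and an application to intergenerational mobility." arXiv:2508.12716.

Gail, M. H., S. Wieand, and S. Piantadosi (1984), "Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates." *Biometrika*, 71, 431–444.

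Guo, J. and Z. Geng (1995), "Collapsibility of logistic regression coefficients." *Journal of the Royal Statistical Society, Series B*, 57, 263–267.

Hertz, T. (2005), "Rags, riches and race: The intergenerational economic mobility of black and white families in the United States." In *Unequal Chances* (S. Bowles, H. Gintis, and M. O. Groves, eds.), Princeton University Press.

Kolchin, E. R. (1968), "Algebraic groups and algebraic dependence." *American Journal of Mathematics*, 90, 1151–1164.

Lee, L.-F. (1982), "Specification error in multinomial logit models: Analysis of the omitted variable bias." *Journal of Econometrics*, 20, 197–209.

Losonczi, L. (2003), "Equality of two variable Cauchy mean values." *Aequationes Mathematicae*, 65, 61–81.

Losonczi, L., Z. Páles, and A. Zakaria (2021), "On the equality of two-variable general functional means." *Aequationes Mathematicae*, 95; arXiv:1912.10111.

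Lovas, R. L., Z. Páles, and A. Zakaria (2020), "Characterization of the equality of Cauchy means to quasiarithmetic means." *Journal of Mathematical Analysis and Applications*, 484; arXiv:1907.09186.

Marshall, A. W. and I. Olkin (1997), "A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families." *Biometrika*, 84, 641–652.

McCullagh, P. (1980), "Regression models for ordinal data." *Journal of the Royal Statistical Society, Series B*, 42, 109–142.

Ostrowski, A. (1946), "Sur les relations algébriques entre les intégrales indéfinies." *Acta Mathematica*, 78, 315–318.

Rosenlicht, M. (1972), "Integration in finite terms." *American Mathematical Monthly*, 79, 963–972.

Wang, Z. and T. A. Louis (2003), "Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function." *Biometrika*, 90, 765–775.

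Wermuth, N. (1987), "Parametric collapsibility and the lack of moderating effects in contingency tables with a dichotomous response variable." *Journal of the Royal Statistical Society, Series B*, 49, 353–364.
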